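# The Time per Weak Trace of Stateless Model Checking under the Release-Acquire Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Atig, Jonsson and Ngo showed how to explore each weak trace (program order and read-from relation) of a program under Release-Acquire (RA) exactly once, in polynomial time per trace. We determine how small this polynomial can be. Let $n$ bound the number of events in a trace, and treat the $k$ threads as black boxes that take one step in unit time.

For programs that only read and write shared variables, the worst-case amortized time per weak trace is $\Theta(n)$, with no dependence on $k$. The upper bound holds in expectation and uses a table that grows with the number of traces. A deterministic variant takes $O(n+k^2)$ time per trace and polynomial space.

If threads may also join other threads, $O(n^2)$ expected time per trace suffices, and $O(n^{2-\varepsilon})$ is impossible under the Orthogonal Vectors hypothesis. Finally, under the directed cycle hypothesis, the RA-consistency of one given weak trace cannot be decided in $O(n^{2-\varepsilon})$ time, even without joins.

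## 1 Introduction

Stateless model checking (SMC) verifies a terminating concurrent program by running it repeatedly under controlled choices [11]. Dynamic partial order reduction (DPOR) [10] groups the executions into equivalence classes, and is called optimal if it runs one execution per class. For the Release-Acquire (RA) fragment of C/C++11, Abdulla, Atig, Jonsson and Ngo [1] gave an optimal algorithm whose classes are *weak traces*. A weak trace records the write that each read observes, and omits the coherence order between writes.

This notion of optimality counts executions, and leaves open what each one costs. The algorithm of [1] takes polynomial time per weak trace. Its analysis allows $O(n^3)$ time to find the writes available to a single read in a trace of $n$ events. Later work reduced the memory of optimal DPOR to a polynomial [12], and the cost of a consistency check to $O(nk)$ for $k$ threads [17].

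One might expect $nk$, which can be quadratic in $n$, to be a floor for the time per trace. Vector clocks cost that much on one execution. Finding a race between a read and a write in one execution needs essentially quadratic time under the Orthogonal Vectors (OV) hypothesis [14]. A DPOR algorithm appears to solve this problem for every execution it explores.

We show that the expectation is wrong for the read-write programs formalized in [1]. Under OV, quadratic time does become necessary once threads may join one another. The table gives the amortized time per trace.

| Programs | Upper bound | Lower bound |
|---|---|---|
| Reads and writes | $O(n)$ expected, with a hash table (Theorem 5.4); $O(n+k^2)$ deterministic, in polynomial space (Theorem 5.7) | $\Omega(n)$ for black-box threads (Theorem 6.1) |
| Reads, writes and joins | $O(n^2)$ expected, with a hash table (Theorem 5.8) | No $O(n^{2-\varepsilon})$, under OV (Theorem 6.2) |

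For read-write programs, finding all weak traces thus costs, up to a constant factor, only one execution of length $n$ per trace. Under the directed cycle hypothesis, this is less than the worst-case cost of checking one given trace for consistency (Theorem 6.3).

The algorithm is organized around *synchronizing* reads, which observe a write that their thread did not already know. Under RA a thread can always run to its end without synchronizing. We therefore start from the trace in which nobody synchronizes, and add synchronizing reads one at a time. In a read-write program, each addition re-runs a single thread.

Most of the work lies in proving that every operation that is not cheap can be charged to a trace, with each trace charged a constant number of times. Joins defeat this accounting, because they order events without creating any alternative trace to charge.

Like the formal development of [1], ours excludes read-modify-write operations and locks.

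## 2 Basic Notation

For a relation $Q$, we write $Q^*$ for its reflexive transitive closure. A *sink* of a directed graph is a vertex with no outgoing edge. Running times refer to a word RAM in which a word holds a program value or a memory address. Hash-table operations take expected amortized constant time.

## 3 Model

**Programs.** A program has deterministic, terminating threads numbered $1,\dots,k$, and consecutively numbered shared variables. Besides computing locally, a thread may write a variable, read a variable, or execute $\mathtt{join}(p)$, which waits until thread $p$ has terminated. Each thread executes at least one such statement.

A thread may join only threads with smaller numbers, so there are no deadlocks. Several threads may join the same thread. A *read-write program* has no joins.

Threads are black boxes. In unit time an algorithm can restart a thread, or advance it to its next write, read or join, supplying the value of a pending read.

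**Weak traces.** A weak trace has an initializing write for each variable, a sequence of events for each thread, and for each read $r$ a write $\mathit{src}(r)$ to the same variable. Each sequence is a prefix of what the thread does when its reads return the values of their sources. An event $\mathtt{join}(p)$ occurs only if $p$ has terminated. Events are named by their thread and position.

Reads and writes are called *accesses*, and we put $\mathit{src}(w)=w$ for a write $w$. The relation $\mathsf{hb}$ is the transitive closure of:

- program order;
- the edge from $\mathit{src}(r)$ to each read $r$;
- the edge from the last event of $p$ to each $\mathtt{join}(p)$;
- the edges from initializers to the events of threads.

**Release-Acquire semantics.** A weak trace is *RA-consistent* if, for each variable $x$, some total order $\mathsf{co}$ on the writes to $x$ makes $\mathsf{hb}\cup\mathsf{co}\cup\mathsf{fr}$ acyclic. Here $\mathsf{fr}$ leads from a read $r$ of $x$ to the writes that are $\mathsf{co}$-after $\mathit{src}(r)$.

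From now on, a *trace* is an RA-consistent weak trace of the program at hand. A *prefix* of a trace is a subset that contains the initializers and is closed under $\mathsf{hb}$-predecessors. It is again a trace. A trace is *complete* if all threads have terminated.

Let $N$ be the number of complete traces, and let $n$ be the largest number of events in a trace, counting initializers. To *explore* the program is to report each complete trace exactly once.

**Saturation.** An access $a$ to $x$ *overwrites* a write $v$ to $x$ if $v\;\mathsf{hb}\;a$ and $\mathit{src}(a)\ne v$. The graph $G_x(\tau)$ on the writes to $x$ has an edge $v\to\mathit{src}(a)$ whenever $a$ overwrites $v$. For accesses $a,b$ to $x$, it follows that

$$a\;\mathsf{hb}\;b\quad\Longrightarrow\quad \mathit{src}(a)=\mathit{src}(b)\ \text{ or }\ \mathit{src}(a)\to\mathit{src}(b).\tag{1}$$

The next two lemmas restate the saturation of [1]; see also [15].

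**Lemma 3.1.** *A weak trace is RA-consistent iff $\mathsf{hb}$ and all the graphs $G_x$ are acyclic.*

*Proof.* Let $a$ overwrite $v$. Placing $\mathit{src}(a)$ before $v$ in $\mathsf{co}$ gives a $\mathsf{co}$ or $\mathsf{fr}$ edge from $a$ to $v$, and hence a cycle. So a witnessing order contains $G_x$.

Conversely, let $\mathsf{co}$ be a linear extension of $G_x$. By (1), the sources of accesses to $x$ weakly increase along $\mathsf{hb}$. They strictly increase along $\mathsf{co}$ and $\mathsf{fr}$. A cycle would therefore lie within $\mathsf{hb}$. ∎

Thread $t$ *knows* the initializers and every event $e$ with $e\;\mathsf{hb}^*\;f$ for some event $f$ of $t$. The *readable* set $\mathcal R(\tau,t,x)$ consists of the writes to $x$ from which no nonempty path of $G_x(\tau)$ leads to a write known to $t$. The *visible* set $\mathcal V(\tau,t,x)$ consists of the readable writes known to $t$. Every sink is readable. Since $G_x$ is acyclic, $\mathcal V$ is nonempty.

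**Lemma 3.2.** *Appending the next write or enabled join of a thread to a trace $\tau$ gives a trace. If the next statement of $t$ reads $x$, then appending it with source $w$ gives a trace, written $\tau\cdot\langle t,w\rangle$, iff $w\in\mathcal R(\tau,t,x)$.*

*Proof.* The new event has no $\mathsf{hb}$-successor, so only the graph of its own variable can change. A write adds edges into a new sink. A read adds the edges $v\to w$ from the writes $v\ne w$ known to $t$; writes that are $\mathsf{hb}$-before $w$ already have such an edge. A cycle arises iff $w$ already reaches one of these $v$. ∎

In particular, every trace extends to a complete one. The graph $G_x$ may have quadratically many edges, and we never build it.

**Lemma 3.3.** *The sets $\mathcal R(\tau,t,x)$ and $\mathcal V(\tau,t,x)$ can be computed in $O(n)$ time.*

*Proof.* Let $H_x$ be the graph on the thread events and the initializer of $x$ with the following $O(n)$ edges: consecutive program-order edges, read-from edges, join edges, an edge from the initializer to the first event of each thread, and a back edge from each read of $x$ to its source.

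Each edge of $G_x$ is a path of $H_x$. Conversely, cut a path of $H_x$ between two writes to $x$ at the accesses to $x$. Each piece is a back edge, which preserves the source, or an $\mathsf{hb}$-path, to which (1) applies. So the two graphs agree on reachability between writes to $x$, and each strongly connected component of $H_x$ contains at most one such write.

Find the known events by a backward search, and mark the components that reach a known write to $x$. A write is readable iff no successor of its component is marked. ∎

## 4 DPOR Algorithm

This section applies to programs with or without joins.

### 4.1 Synchronizing Reads and Contexts

A read $r$ of thread $t$ is *synchronizing* if $t$ did not know $\mathit{src}(r)$ before $r$. Thus the new read of $\tau\cdot\langle t,w\rangle$ is synchronizing iff $w\in\mathcal R\setminus\mathcal V$. A synchronizing read is *final* if no other synchronizing read is $\mathsf{hb}$-after it.

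The *core* of a trace is its smallest prefix containing all synchronizing reads. A *quiet completion* of $\tau$ is a complete extension of $\tau$ with no additional synchronizing read. It has the same core as $\tau$.

**Lemma 4.1.** *Let $e$ be an event of thread $t$, and let $f$ be the first event of a thread $p\ne t$ with $e\;\mathsf{hb}\;f$. Then $f$ is a synchronizing read, or it joins a thread whose last event is $\mathsf{hb}^*$-after $e$.*

*Proof.* By the choice of $f$, a path from $e$ enters $f$ through a join edge or a read-from edge. In the second case $p$ did not already know the source, since it would then have known $e$. ∎

Let $\sigma\setminus r$ be the prefix of $\sigma$ obtained by deleting $r$ and everything $\mathsf{hb}$-after it. We call $\sigma\setminus r$ a *context* if $\sigma$ is complete and $r$ is a read with no synchronizing read $\mathsf{hb}$-after it.

**Lemma 4.2.** *Let $C=\sigma\setminus r$ be a context, with $r$ in thread $t$. Every other unterminated thread of $C$ is waiting for an unterminated thread. Moreover, if $\sigma'$ is a complete extension of $C$ and $r'$ is its first new event in $t$, then $\sigma'\setminus r'=C$.*

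*Proof.* Apply Lemma 4.1 to the first deleted event of a thread $p\ne t$. It is not a synchronizing read, so it joins a thread whose last event was deleted. Thread numbers decrease along the waiting relation, so every waiting chain ends at $t$. Hence all new events of $\sigma'$ are $\mathsf{hb}^*$-after $r'$. ∎

A context therefore determines its thread $t$ and the variable $x$ that $t$ reads next.

### 4.2 Algorithm

The algorithm has two parameters.

- A *selection rule* picks a final read $\mathit{last}(\tau)$ in each trace that has a synchronizing read. The choice depends only on the core.
- An *ownership rule* names one quiet completion of each context as its *owner*. The owner may be fixed in advance, or may be whichever quiet completion is visited first.

A write $w$ is *eligible* for a context $C$, with thread $t$ and variable $x$, if $w\in\mathcal R(C,t,x)\setminus\mathcal V(C,t,x)$ and the selection rule picks the new read in $C\cdot\langle t,w\rangle$.

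The exploration calls Complete on the trace that consists of the initializers.

```
Complete(τ):
    if τ is complete then Visit(τ); return
    t ← the least unterminated thread
    if the next statement of t reads x then
        for each w ∈ V(τ,t,x) do Complete(τ·⟨t,w⟩)
    else Complete(τ extended by the next event of t)

Visit(σ):
    report σ
    for each read r outside the core of σ do
        t ← the thread of r;  C ← σ∖r
        if σ owns C then
            for each w eligible for C do Complete(C·⟨t,w⟩)
```

The *tree* of a call of Complete is the recursion below it, cut off at the calls of Visit. These calls are its leaves.

### 4.3 Example

Consider the introductory program of [1]: thread 1 runs `x:=1; a:=x` and thread 2 runs `x:=2; b:=x`. The only complete trace without synchronizing reads has $(a,b)=(1,2)$. Re-running thread 1 with the source `x:=2` gives $(2,2)$. Re-running thread 2 with the source `x:=1` gives $(1,1)$.

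In the trace $(2,2)$, the read of thread 2 is still outside the core. However, $G_x$ now has an edge from `x:=1` to `x:=2`, so its context has no eligible write. The trace $(1,1)$ likewise yields nothing, and the exploration ends after three traces.

### 4.4 Properties of the Algorithm

**Theorem 4.3.** *For any selection and ownership rules, the algorithm visits each complete trace exactly once. No two calls of Complete have the same argument.*

*Proof.* We first show that the leaves of the tree of Complete$(\tau)$ are the quiet completions of $\tau$, each occurring once. By Lemma 3.2, every leaf is a quiet completion, and different leaves differ in the source of some read.

Conversely, fix a quiet completion. The next event of the least unterminated thread is a write, a join of a terminated thread, or a read of a known write. Appending it to the current trace gives another prefix of the completion. In the last case the source is therefore visible, so the tree contains this step.

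Each nested call of Visit has one more synchronizing read than the enclosing one, so the algorithm terminates. We proceed by induction on the number $j$ of synchronizing reads of a complete trace $\sigma$. If $j=0$, then $\sigma$ is a leaf of the initial tree and of no other.

Let $j>0$, let $s=\mathit{last}(\sigma)$ belong to thread $t$, and put $C=\sigma\setminus s$ and $w=\mathit{src}(s)$. Suppose that $\sigma$ is a leaf of a call Complete$(C'\cdot\langle t',w'\rangle)$ made by Visit. The argument has the same core as $\sigma$, so its new read is $s$ by eligibility. Lemma 4.2 then gives $C'=C$. Hence $\sigma$ is visited as often as Visit calls Complete$(C\cdot\langle t,w\rangle)$.

The write $w$ is eligible for $C$, because $C\cdot\langle t,w\rangle$ is a prefix of $\sigma$ with the same core. By Lemma 4.2, Visit meets $C$ precisely at the quiet completions of $C$, once at each. These have $j-1$ synchronizing reads, so each is visited once. Exactly one owns $C$, so the call is made once.

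Finally, two calls of Complete with the same argument would visit its quiet completions twice. ∎

## 5 Complexity

In §5.1–§5.3 the program is a read-write program. The selection rule picks the final read in the highest-numbered thread; a thread has at most one final read. By Lemma 4.2, a context has only one unterminated thread.

### 5.1 Tails

The *tail* of a thread is the suffix of its events outside the core.

**Lemma 5.1.** *In every trace $\tau$ of a read-write program:*

*(a) No other thread knows an event in the tail of $t$.*

*(b) Every event of another thread known to $t$ is in the core, and is $\mathsf{hb}$-before the whole tail of $t$.*

*(c) If the tail of $t$ accesses $x$, then $\mathcal V(\tau,t,x)$ consists of the source of its last access to $x$.*

*(d) An edge of $G_x$ that leaves a write in a tail leads to a later write in that tail.*

*Proof.* By Lemma 4.1, a thread learns of another thread's events only at synchronizing reads. This gives (a) and (b).

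By (b), the last tail access to $x$ overwrites every known write to $x$ except its own source. This gives (c).

By (a), an access that overwrites a tail write comes later in the same tail. By (c), applied to prefixes, its source is the thread's latest write to $x$ at that point. This gives (d). ∎

### 5.2 Linear Time

**Bookkeeping.** The *clock* of thread $t$ records how many events of each other thread it knows. This makes "does $t$ know $v$?" a constant-time test. For each write $v$, a *counter* records how many threads contain an access that overwrites $v$. The sinks are the writes with counter zero.

The clock of $t$ and its contribution to all counters can be computed in $O(n)$ time. Search backwards along $\mathsf{hb}$ from the events of $t$, taken in program order, and never enter an event twice. This finds, for each known event, the first event of $t$ that is $\mathsf{hb}^*$-after it. By (1) and acyclicity, some access of $t$ overwrites $v$ iff its last access to that variable does. That is now a constant-time test.

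Between a call of Visit and the next nested one, only one thread changes. By Lemma 5.1(a), the other clocks and contributions are unaffected. We exchange the contribution of the changed thread whenever Visit calls Complete, and on entry to Visit. Each exchange, and its reversal on return, takes $O(n)$ time.

In the initial tree, each read takes the latest write of its own thread to that variable, or else the initializer. This one trace and its counters are computed directly in $O(n)$ time. A thread without synchronizing reads needs no stored clock.

A trace can have linearly many contexts, so the useless ones must be rejected in constant time.

**Lemma 5.2.** *Let $p_1$ and $p_2$ be the highest and second-highest threads with a final read in a complete trace $\sigma$, or $0$ where absent. Let $r$ be a read of $x$ in the tail of $t$, and let $C=\sigma\setminus r$.*

1. *If $t\ge p_1$, all of $\mathcal R(C,t,x)\setminus\mathcal V(C,t,x)$ is eligible. This set is nonempty iff some sink of $G_x(\sigma)$ is unknown to $t$.*
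2. *If $p_2\le t<p_1$, the eligible writes are the writes to $x$ in the tail of $p_1$.*
3. *If $t<p_2$, no write is eligible.*

*After $O(n)$ preprocessing of $\sigma$, the existence of an eligible write can be decided in constant time for each $r$.*

*Proof.* Append to $C$ a synchronizing read $e$ with source $w$. It is final, and reads that were not final remain so. Hence $e$ is selected iff it is $\mathsf{hb}$-after every final read of $\sigma$ in a thread above $t$.

Let $s$ be a final read of $\sigma$ in a thread $p\ne t$. By Lemma 4.1 no other thread knows $s$, and the tail of $p$ consists of the events after $s$. So $s\;\mathsf{hb}\;e$ iff $w$ is in the tail of $p$. Every write to $x$ in that tail is readable and unknown to $t$, by Lemma 5.1(a,d). The three descriptions of the eligible writes follow.

For the criterion in case 1, note that $t$ knows the same events of other threads in $C$ as in $\sigma$. The deleted accesses overwrite only known writes. So $C$ and $\sigma$ have the same unknown sinks. An unknown sink belongs to $\mathcal R\setminus\mathcal V$. Conversely, a write in $\mathcal R\setminus\mathcal V$ reaches some sink, which must be unknown.

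Finally, the last access of $t$ to $x$ overwrites all known writes to $x$ except its source. So $t$ knows at most one sink of $G_x(\sigma)$, and it suffices to inspect two sinks. The preprocessing finds the core, $p_1$, $p_2$, the sinks of each variable, and the variables written in the tail of $p_1$. ∎

**Lemma 5.3.** *Apart from deciding ownership, the algorithm can be implemented deterministically in $O(nN)$ time.*

*Proof.* Visit spends $O(n)$ time on preprocessing and on the tests of Lemma 5.2. It builds a context and lists its eligible writes only if it owns the context and the test succeeds. This takes $O(n)$ time by Lemma 3.3, and leads to at least one call of Complete. Visit makes at most $N$ such calls in total, since each has a leaf.

Consider the tree of such a call, with argument $\tau_0$. Only one thread $t$ runs, and its tail in $\tau_0$ is empty. List the sinks of $\tau_0$ in $O(n)$ time. When a call Complete$(\tau)$ in the tree meets a read of $y$, there are three cases.

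- The tail has already accessed $y$. Then Lemma 5.1(c) gives the only visible write, which we keep in an array.
- Otherwise $G_y(\tau)=G_y(\tau_0)$. If this graph has one sink and $t$ knows it, that sink is the only readable write.
- In the remaining case we use Lemma 3.3, and say that the call is *costly*.

A costly call has at least two readable writes: two sinks, or an unknown sink and a visible write. If it has two visible writes, it is a branching node. The trees have $N$ leaves in total, and hence fewer than $N$ branching nodes.

Otherwise, choose $w\in\mathcal R\setminus\mathcal V$ and a quiet completion $\sigma^*$ of $\tau\cdot\langle t,w\rangle$. Since $\mathit{last}(\tau)$ is in thread $t$, no higher thread has a final read. The new read is therefore $\mathit{last}(\sigma^*)$, and

$$\tau=\sigma^*\setminus\mathit{last}(\sigma^*).$$

Thus $\sigma^*$ determines $\tau$, which determines the call by Theorem 4.3. There are at most $N$ calls of this kind.

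The costly calls therefore take $O(nN)$ time. Every other call takes constant time, and there are at most $n$ calls on the path to a leaf. Moving to a new branch requires replaying $t$ and restoring the arrays, which costs $O(n)$ per leaf. ∎

**Theorem 5.4.** *A read-write program can be explored in expected time $O(nN)$, using hash tables with $O(nN)$ entries.*

*Proof.* Let each context be owned by its first visited quiet completion.

Encode the events of a thread as a word, representing a read by the name of its source and a write by a fixed symbol. Threads are deterministic and $\mathsf{hb}$ is acyclic, so the $k$ words determine the trace.

On entry to Visit, insert these words into a trie, which assigns a number to each of their prefixes. The numbers of the full words form a sequence of length $k$. Two further tries assign numbers to the prefixes and suffixes of this sequence.

A context $\sigma\setminus r$ of thread $t$ is then identified by $t$ and three numbers: those of the first $t-1$ entries, of the word of $t$ before $r$, and of the last $k-t$ entries. One lookup decides whether the context has been met before. All of this takes $O(n)$ hash operations per trace. Theorem 4.3 and Lemma 5.3 complete the proof. ∎

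### 5.3 Polynomial Space

To remove the table, we define the owner by a rule that can be tested on the current trace. The difficulty is that the writes visible to one thread depend on the reads of all the others.

**Ages and ranks.** We order the core writes by *age*, recursively. Initializers are oldest. If $\tau$ has a synchronizing read, the core writes of $\tau\setminus\mathit{last}(\tau)$ keep their order. The remaining core writes of $\tau$ are younger, and are ordered by thread and then position. Ages depend only on the core, and within a thread earlier writes are older.

For distinct core writes $v,u$ to $x$, put $\delta(v,u)=1$ if $u$ is older than $v$, and $0$ otherwise. The *rank* $\rho(v)$ is the largest total $\delta$-weight of a possibly empty path of $G_x$ that starts at $v$ and stays in the core. Equivalently, $\rho$ is the least nonnegative function satisfying

$$\rho(v)\ge\rho(u)+\delta(v,u)\tag{2}$$

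on all edges $v\to u$ between core writes.

Write $v\lhd u$ when (2) holds, that is, when $v$ has larger rank, or has equal rank and is older. This totally orders the core writes to $x$, and every edge between them points upwards. For $v\notin\{u,u'\}$, comparing ranks and then ages gives

$$u\lhd u'\quad\Longrightarrow\quad\rho(u)+\delta(v,u)\ \ge\ \rho(u')+\delta(v,u').\tag{3}$$

**Owners.** The first access to a variable in a tail is called *leading*. We use two consequences of Lemma 5.1(b,c).

- A leading read has its source in the core. It overwrites exactly the other core writes to its variable that its thread knows.
- If a tail access induces an edge between core writes, then the leading access to that variable is a read and induces the same edge.

The owner of a context $C$ is the quiet completion in which each new leading read takes the $\lhd$-greatest known write, with $\lhd$ computed in $C$. This write is visible, because paths between core writes stay in the core by Lemma 5.1(d), and hence point upwards. All other new reads are determined by Lemma 5.1(c). So the owner exists and is unique.

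An access $a$ *supports* a core write $v$ if it overwrites $v$, its source $u$ is in the core, and (2) holds with equality. A core write $v$ is *exposed* if $\rho(v)>0$ and no access in the core supports it. For exposed $v$, let $S(v)$ be the set of threads with a leading read that supports $v$. This set is nonempty.

**Lemma 5.5.** *Let $r$ be a read in the tail of $t$ in a complete trace $\sigma$, and let $C=\sigma\setminus r$. The following are equivalent.*

1. *$\sigma$ owns $C$.*
2. *The ranks in $\sigma$ and $C$ agree.*
3. *There is no exposed $v$ in $\sigma$ such that $S(v)=\{t\}$ and the leading read supporting $v$ lies outside $C$.*

*Proof.* The two traces have the same core and ages, and $\rho_C\le\rho_\sigma$. The additional edges between core writes in $\sigma$ come from leading reads outside $C$. Each such read induces an edge to its source from every other known core write to its variable.

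If $\sigma$ owns $C$, these edges satisfy (2) for $\rho_C$, so $\rho_\sigma=\rho_C$ by minimality. If the ranks agree, these edges point upwards in the order of $C$, so each source is the greatest known write. Thus 1 and 2 are equivalent.

Condition 3 says that every core write of positive rank in $\sigma$ has a supporter inside $C$. If so, induction downwards along $\lhd$ gives $\rho_C\ge\rho_\sigma$. Conversely, if the ranks agree, the first edge of a heaviest path in $C$ supplies such a supporter. ∎

The *rank data* consist of the ranks, the exposed writes, and the size and sum of each set $S(v)$. When the size is one, the sum identifies the thread. One $O(n)$ pass therefore finds, in each thread $t$, the last leading read that supports some $v$ with $S(v)=\{t\}$. By Lemma 5.5, $\sigma$ owns $\sigma\setminus r$ iff that read does not exist or comes before $r$.

**Lemma 5.6.** *Given the ages and clocks, the rank data of one variable $x$ can be computed in $O(n+k^2)$ time.*

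*Proof.* *Ranks.* Process the components of $H_x$ from Lemma 3.3 in reverse topological order. Record for each the $\lhd$-least core write to $x$ that it reaches. At the component of a core write $v$, let $u$ be the least record among the successor components. Edges point upwards, so $u$ is the least direct successor of $v$ among core writes. By (3), $\rho(v)=\rho(u)+\delta(v,u)$. If there is no such $u$, the rank is zero.

*Exposure.* Process the core in reverse $\mathsf{hb}$-order. Record for each event the two $\lhd$-least distinct sources of core accesses to $x$ that are $\mathsf{hb}$-after it. By (3), $v$ has a supporter in the core iff the least recorded source other than $v$ gives equality in (2). These two passes take $O(n)$ time.

*The sets $S(v)$.* Suppose that a leading read of $t$, with source $u$, supports an exposed write $v$. Suppose also that $v\;\mathsf{hb}\;v'$ for a core write $v'$ to $x$ known to $t$. Then $v'=u$ or $v'\lhd u$. By (2) and (3), the core access $v'$ supports $v$, contradicting exposure.

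Hence $v$ is $\mathsf{hb}$-maximal among the core writes to $x$ known to $t$. It is not the initializer, which precedes $u$. So it is the last such write in one of the $k$ threads.

Tabulate for each event the last write to $x$ at or before it in its thread. The clocks and core boundaries then give the at most $k^2$ candidate pairs $(t,v)$. Each is tested in constant time. ∎

**Theorem 5.7.** *A read-write program can be explored deterministically in time $O((n+k^2)N)$ and space $O(n^3)$.*

*Proof.* Initially all ranks are zero. We maintain the rank data through the three ways in which the current trace changes, and undo each update on return.

*Passing from $\sigma$ to a context that it owns.* The core is unchanged, and so are the ranks, by Lemma 5.5. We remove the context's thread $t$ from the sets $S(v)$ for which its supporting read was deleted. With the clock and leading reads of $t$ at hand, this takes constant time per write.

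*Appending an eligible read of $x$ to $t$, with source in thread $t'$.* By Lemma 5.1(b), all writes that enter the core come from the tails of $t$ and $t'$. By eligibility, they are younger than the old core writes, whose age order is unchanged.

Let $y\ne x$, so that $G_y$ is unchanged. By Lemma 5.1(d), new core writes to $y$ have rank zero. Edges from old core writes into them have weight zero. So the old ranks, and the supporters of writes of positive rank, are unchanged.

An exposed write to $y$ ceases to be exposed iff a leading read of $t$ or $t'$ that supports it enters the core. Otherwise its set $S(v)$ is unchanged. All variables other than $x$ are thus updated in $O(n)$ total time. For $x$ we apply Lemma 5.6.

*A step of Complete.* Only leading reads affect the rank data. Suppose that a leading read of $y$ takes the $\lhd$-greatest visible write, which is the greatest known write. Its edges point upwards, so ranks and exposure are unchanged. We update the sets $S(v)$ by scanning the writes to $y$. A tail has at most one leading read per variable, so these scans cost $O(n)$ per leaf.

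For any other source, we apply Lemma 5.6 to $y$. A node with $b$ children does this $b-1$ times, so it happens fewer than $N$ times overall.

Each of the first two kinds of change occurs at most $N$ times. Together with Lemma 5.3, this proves the time bound. There are at most $n$ nested calls of Visit, each followed by at most $n$ nested calls of Complete. Each call stores $O(n)$ words. ∎

### 5.4 Programs with Joins

**Theorem 5.8.** *A program with joins can be explored in expected time $O(n^2N)$, using a table of contexts.*

*Proof.* We use another selection rule. List the synchronizing reads greedily: among those whose synchronizing $\mathsf{hb}$-predecessors are all listed, take the one in the lowest thread. Select the read that is listed last.

Visit computes this list in $O(n^2)$ time. For each event $e$, it also computes the largest list position $\mathit{pos}(e)$ of a synchronizing read that is $\mathsf{hb}^*$-before $e$, or zero if there is none.

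Consider a context of thread $t$ and a write $w\in\mathcal R\setminus\mathcal V$. Let $i$ be the maximum of $\mathit{pos}$ over $w$ and the events of $t$ in the context. The new read becomes available to the greedy rule after $i$ rounds. It is listed last iff all reads after position $i$ belong to threads below $t$. With suffix maxima, this is a constant-time test per write.

Each context is built, looked up in a trie, and searched for eligible writes in $O(n)$ expected time. Its first visited quiet completion owns it. Each call of Complete takes $O(n)$ time by Lemma 3.3. There are at most $n$ contexts and $n$ such calls per trace. ∎

One common use of joins keeps the bounds of Theorems 5.4 and 5.7. Suppose that only the last thread joins, and that it first joins all the others. Its first access to a variable, if a read, may take exactly the sinks, and its later reads are determined. So we explore the other threads and run the last one after each of their traces, at $O(n)$ time per resulting trace.

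## 6 Lower Bounds

The first two bounds hold even for algorithms that only compute $N$, so they do not rest on the cost of printing traces.

### 6.1 Read-Write Programs

**Theorem 6.1.** *For all $\ell\ge m\ge1$, there is a two-thread read-write program with $N=2^m$ and $n=\Theta(\ell)$ such that the following holds. Every black-box algorithm that computes the number of complete traces of all read-write programs, with error at most $1/3$, makes $\Omega(nN)$ expected thread steps on this program.*

*Proof.* Thread 1 writes $1$ to $z_1,\dots,z_m$ and then to $z$. Thread 2 reads $z_1,\dots,z_m$ and then writes $y$ a total of $\ell$ times. When it reads $z_i$, it does not know thread 1's write to $z_i$. So each read has two readable writes, and $N=2^m$.

Fix $b\in\{0,1\}^m$ and $j\le\ell$. Change thread 2 so that, after it has read $b$, its $j$-th write is replaced by a read of $z$ whose result is ignored. The changed program has $N+1$ complete traces.

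The two programs behave identically until thread 2 is advanced to this statement after reading $b$. The algorithm must therefore make that step with probability at least $1/3$. Summing over $(b,j)$ gives $\ell N/3$ expected steps. ∎

### 6.2 Programs with Joins

The OV problem gives two lists of $M$ vectors in $\{0,1\}^D$. It asks whether some vector of the first list and some vector of the second have no common $1$. The *OV hypothesis* states that no bounded-error algorithm solves this in time $M^{2-\gamma}D^{O(1)}$ for any $\gamma>0$; see [14].

This hypothesis and the one in §6.3 are unproved, and several other fine-grained hypotheses were refuted in 2026 [3, 9]. We therefore state both bounds as reductions, which hold regardless.

**Theorem 6.2.** *Let $0<\varepsilon<1$ and $c\ge2$. Suppose that $N$ can be computed for every program with joins in expected time $O(n^{2-\varepsilon}N+n^c)$. Then OV can be solved with bounded error in time $M^{2-\varepsilon/c}D^{O(1)}$.*

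The arbitrary term $n^c$ shows that the quadratic cost cannot be paid once and then shared among the traces.

*Proof.* By repeating vectors, assume that $M\ge4$ is a power of two. Let $L$ be the power of two in $[M^{1/c},2M^{1/c})$. Cut each list into $M/L$ blocks of $L$ vectors, and put $q=2\log_2(M/L)$. A string of $q$ bits names a block $I$ of the first list and a block $J$ of the second.

The program has the following threads, numbered in the order shown.

```
Bits:           z_1 := 1; ...; z_q := 1
Sel:            read z_1, ..., z_q;  y := the pair (I,J) named by these bits
A_i   (i ≤ L):  read x
Mid_j (j ≤ D):  join(Sel);  read (I,J) from y;
                join each A_i such that vector i of block I has a 1 at j
B_h   (h ≤ L):  join(Sel);  read (I,J) from y;
                join each Mid_j such that vector h of block J has a 1 at j;
                x := 1
```

Here $n=O(LD+q)=O(LD)$. After $O(MD)$ preprocessing, each thread step takes constant time. As in Theorem 6.1, Sel can read any of the $2^q$ strings. Every read of $y$ must take the write of Sel. For each string, there is exactly one complete trace in which all the $A_i$ read the initializer.

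Suppose that there is no orthogonal pair. Then in every complete trace, and for all $i$ and $h$, some $\mathit{Mid}_j$ joins $A_i$ and is joined by $B_h$. Every read of $x$ is thus $\mathsf{hb}$-before every noninitial write to $x$, and must read the initializer. Hence $N=2^q$.

Suppose instead that vector $i$ of block $I$ is orthogonal to vector $h$ of block $J$. Let Sel choose $(I,J)$, and run all the $A$-threads except $A_i$. The threads $\mathit{Mid}_j$ joined by $B_h$ do not wait for $A_i$, so we can run them and then $B_h$. The write of $B_h$ is a sink, so $A_i$ can read it. Extending to a complete trace shows that $N>2^q$.

Without an orthogonal pair, the assumed algorithm takes expected time

$$O\big((LD)^{2-\varepsilon}(M/L)^2+(LD)^c\big)=M^{2-\varepsilon/c}D^{O(1)}.$$

Run it for three times this bound, and answer "no orthogonal pair" iff it returns $2^q$. By Markov's inequality, the error is at most $1/3$. ∎

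All traces exhibited in this proof are sequentially consistent. The theorem therefore holds for every memory model between sequential consistency and RA.

### 6.3 Checking One Trace

We use the *directed cycle hypothesis* [5] in the following form. There is no $\varepsilon>0$ such that, for every fixed $\ell$, a directed cycle of length $\ell$ in a graph with $m$ edges can be detected with bounded error in $O(m^{2-\varepsilon})$ time.

**Theorem 6.3.** *Let $0<\varepsilon<1$. If the RA-consistency of a given weak trace with $n$ events and no joins can be decided in $O(n^{2-\varepsilon})$ time, then the directed cycle hypothesis fails.*

*Proof.* Discard isolated vertices. Following [4], color the vertices randomly with $0,\dots,\ell-1$, and keep only the edges that increase the color by one modulo $\ell$. A fixed $\ell$-cycle survives with probability at least $\ell^{-\ell}$.

Split each vertex $v$ of color $0$ into $v$, which keeps the outgoing edges, and $v'$, which takes the incoming ones. The result is acyclic, and $v$ reaches $v'$ iff a surviving $\ell$-cycle passes through $v$.

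Give each vertex $u$ a thread and a variable $y_u$. The thread reads from the write of each in-neighbor and then writes $y_u$. The thread of each $v'$ finally reads $y_v$ from its initializer.

This weak trace has $O(m)$ events and acyclic $\mathsf{hb}$. Each variable has one noninitial write. By Lemma 3.1, the trace is inconsistent iff some write to $y_v$ is $\mathsf{hb}$-before the last read of $v'$, that is, iff some $v$ reaches $v'$. Repeating the construction $O(\ell^\ell)$ times gives bounded error. ∎

## 7 Related Work

Weak traces, saturation, and the readable and visible sets come from Abdulla et al. [1]. The forced order on writes appears earlier as the writes-before relation of Lahav and Vafeiadis [15]. GenMC [13] extended read-from optimality to a class of memory models, and TruSt [12] achieved optimality in polynomial space. Both call a consistency checker during exploration. POP [2] achieves polynomial space for Mazurkiewicz traces under sequential consistency. We know of no earlier linear bound on the time per weak trace.

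Our algorithm is a form of reverse search [7]. Generating a new execution from one canonical extension is also the idea behind TruSt's maximal extensions, and eligibility plays a role similar to POP's restriction to fresh races. The new elements are the decomposition by synchronizing reads, the constant-time tests, and the ownership rule based on ranks. Charging work to branching nodes is standard in enumeration [18]. Tracking tight edges is familiar from dynamic shortest paths [16], and the greedy list in §5.4 is the lexicographic normal form of [6].

Tunç et al. [17] check RA-consistency in $O(nk)$ time. Their conditional lower bounds have exponent $\omega/2$, where $\omega$ is the matrix multiplication exponent, and $3/2$ for combinatorial algorithms. Theorem 6.3 replaces triangles by longer cycles, and reaches exponent $2$ under a different hypothesis. When the read-from relation is not given, consistency is NP-complete [8].

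Kulkarni, Mathur and Pavlogiannis [14] proved OV-hardness of detecting a happens-before race that involves a read in one given execution. The layers $A$, $\mathit{Mid}$ and $B$ in Theorem 6.2 follow their encoding, and splitting OV into blocks is standard. The selector turns this into a cost for every trace of a program. Theorem 5.4 shows that no such transfer is possible for read-write programs.

## 8 Conclusions and Future Work

For read-write programs under RA, the polynomial time per weak trace of [1] can be lowered to expected amortized linear time, and no further for black-box threads. Linear time is achieved deterministically in polynomial space when $k=O(\sqrt n)$. With joins, the best exponent is $2$ under the OV hypothesis.

We have not removed the $k^2$ term from the polynomial-space bound, and our quadratic algorithm for joins uses a table. Read-modify-write operations need a new idea, since they can force threads to synchronize, so that quiet completions need not exist. We have not implemented the algorithms.

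## References

[1] P. A. Abdulla, M. F. Atig, B. Jonsson, T. P. Ngo. Optimal stateless model checking under the release-acquire semantics. OOPSLA 2018. arXiv:1808.00843.

[2] P. A. Abdulla, M. F. Atig, S. Das, B. Jonsson, K. Sagonas. Parsimonious optimal dynamic partial order reduction. CAV 2024. arXiv:2405.11128.

[3] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM 42(4), 1995.

[5] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. ICALP 2019. arXiv:1811.12527.

[6] A. V. Anisimov, D. E. Knuth. Inhomogeneous sorting. Int. J. Comput. Inf. Sci. 8, 1979.

[7] D. Avis, K. Fukuda. Reverse search for enumeration. Discrete Appl. Math. 65, 1996.

[8] S. Chakraborty, S. Krishna, U. Mathur, A. Pavlogiannis. How hard is weak-memory testing? POPL 2024. arXiv:2311.04302.

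[9] N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

[10] C. Flanagan, P. Godefroid. Dynamic partial-order reduction for model checking software. POPL 2005.

[11] P. Godefroid. Model checking for programming languages using VeriSoft. POPL 1997.

[12] M. Kokologiannakis, I. Marmanis, V. Gladstein, V. Vafeiadis. Truly stateless, optimal dynamic partial order reduction. POPL 2022.

[13] M. Kokologiannakis, A. Raad, V. Vafeiadis. Model checking for weakly consistent libraries. PLDI 2019.

[14] R. Kulkarni, U. Mathur, A. Pavlogiannis. Dynamic data-race detection through the fine-grained lens. CONCUR 2021. arXiv:2107.03569.

[15] O. Lahav, V. Vafeiadis. Owicki-Gries reasoning for weak memory models. ICALP 2015.

[16] G. Ramalingam, T. Reps. On the computational complexity of dynamic graph problems. Theor. Comput. Sci. 158, 1996.

[17] H. C. Tunç, P. A. Abdulla, S. Chakraborty, S. Krishna, U. Mathur, A. Pavlogiannis. Optimal reads-from consistency checking for C11-style memory models. PLDI 2023. arXiv:2304.03714.

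[18] T. Uno. Constant time enumeration by amortization. WADS 2015.
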